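# Substitutability and MIX: Two Sharp Thresholds for Multiple Context-Free Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao (2019) observes that two counting languages regarded as unnatural, MIX and $\mathrm{MOD}_n$, are substitutable in every dimension. This paper determines how far that observation extends. Call a language *MIX-like* if it is the inverse image, under a finite-state function, of MIX over some number of letters. I use a weak form of substitutability, restricted to nonempty strings and guarded by a finite monoid that inspects both tuples and their surroundings. For $k\ge2$, a multiple context-free language of dimension $k$ that is substitutable in dimension $k$ is a finite union of MIX-like languages. If it is substitutable in dimension $2k$, then it is MIX-like, which is equivalent to being substitutable in all dimensions for a single monoid. Explicit examples show that neither $k$ nor $2k$ can be lowered.

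## 1 Introduction

A grammar formalism that overgenerates might still yield a restrictive typology if the learner can reach only some of its grammars. Hao (2019) tests this idea against the Distributional Learning paradigm of Clark and Eyraud (2007). The smallest classes he considers consist of the $k$-substitutable $k$-multiple context-free languages ($k$-MCFLs), which are learned from positive data (Yoshinaka, 2011). Even these contain unattested patterns. The language $\mathrm{MOD}_n$, which requires sentence length to be divisible by $n$, is substitutable in every dimension. So is MIX, which requires equally many $a$s, $b$s, and $c$s (Clark and Yoshinaka, 2016).

Subsequent work has enlarged both the classes and the stock of examples. Kuriyama (2026a) lets a finite-state *observer* block substitutions, and shows that the resulting class is learnable for each fixed dimension and observer. His Proposition 3.1 generalizes Hao's two examples: a regular language intersected with a constraint in an abelian group is substitutable in every dimension for a suitable observer. Kuriyama (2026b, Theorem 4.17) shows that dimension is irrelevant for regular languages with commutative syntactic monoid. These results do not say whether counting languages are typical of the substitutable classes, or when an MCFL that is substitutable in one dimension is substitutable in all.

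This paper answers both questions. I use a definition of substitutability that is implied by each of the definitions above, and call a language *MIX-like* if a finite-state function reduces it to MIX over some number of letters. The main results are as follows.

**(1)**

- **a.** For $k\ge2$, a $k$-MCFL that is substitutable in dimension $k$ is a finite union of MIX-like languages. This fails in dimension $k-1$.
- **b.** For $k\ge1$, a $k$-MCFL that is substitutable in dimension $2k$ is MIX-like. In dimension $2k-1$, no bounded number of MIX-like languages suffices.
- **c.** An arbitrary language is MIX-like if and only if a single observer makes it substitutable in every dimension.

Thus the substitutability hierarchy for $k$-MCFLs collapses at exactly level $2k$, provided the observer may be changed. The lower bounds hold for Yoshinaka's original condition, with no observer. The collapse requires observers to inspect the surroundings of a tuple. If they inspect only the tuple, and may vary with the dimension, then the hierarchy collapses at level 2 for context-free languages and at no level for 2-MCFLs.

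Section 2 collects notation and cited results. Section 3 defines the classes and develops a normal form for their strings. Section 4 establishes the thresholds, and Section 5 returns to overgeneration.

## 2 Preliminaries

Notation follows Hao (2019). For a $q$-context $\mathbf c=c_0\square c_1\square\dots\square c_q$ and a tuple $\mathbf x=\langle x_1,\dots,x_q\rangle$ over a finite alphabet $\Sigma$, we write $\mathbf c\odot\mathbf x=c_0x_1c_1\cdots x_qc_q$. The pair $(\mathbf c,\mathbf x)$ is a *factorization* of this string. The $c_i$ and $x_i$ are its $2q+1$ *pieces*, and the $2q$ boundaries between them are its *cuts*. The tuple is *proper* if every $x_i$ is nonempty, and the context is *proper* if $c_1,\dots,c_{q-1}$ are nonempty. The *support* of a vector is the set of indices at which it is nonzero.

### 2.1 Multiple Context-Free Grammars

The nonterminals of a $k$-MCFG derive tuples of at most $k$ strings. A rule builds a tuple by concatenating terminals with the components of the tuples derived by its right-hand side. We may assume that each such component is used exactly once and that the components of each tuple keep their order (Seki et al., 1991; Kracht, 2003). A node in a derivation tree then determines a factorization of the derived string. Its tuple depends only on the subtree at that node, and its context only on the rest of the tree.

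**Example 2.** The following $k$-MCFG generates $\{e_0o_1^te_1o_2^te_2\cdots o_{2k}^te_{2k}\mid t\in\mathbb N\}$.

$$
\begin{aligned}
S(e_0x_1e_2x_2e_4\cdots x_ke_{2k})&\leftarrow T(x_1,\dots,x_k)\\
T(o_1x_1o_2,\dots,o_{2k-1}x_ko_{2k})&\leftarrow T(x_1,\dots,x_k)\\
T(e_1,e_3,\dots,e_{2k-1})&\leftarrow
\end{aligned}
$$

The 1-MCFLs are the context-free languages. For each $k$, the $k$-MCFLs are closed under union, concatenation, substitution, and finite-state transductions (Seki et al., 1991, Theorem 3.9).

For $\ell\ge2$, let $\mathrm{MIX}_\ell$ consist of the strings over $\{a_1,\dots,a_\ell\}$ in which all letters occur equally often. It is a word problem of $\mathbb Z^{\ell-1}$, and hence an MCFL (Ho, 2018; Gebhardt et al., 2022).

### 2.2 Finite-State Tools

A relation or function is *rational* if a nondeterministic finite-state transducer computes it. Outputs may be strings, which are concatenated, or vectors, which are added. Final states may carry outputs. Every rational relation between strings contains a rational function with the same domain. Every rational string function is computed by an unambiguous transducer that reads one symbol per transition (Eilenberg, 1974, Chapter IX; Berstel, 1979, Chapter IV).

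An *observer* is a homomorphism $h$ from $\Sigma^*$ to a finite monoid, and $h(x)$ is the *type* of $x$. A type $e$ is *idempotent* if $ee=e$.

**Theorem 3** (Simon, 1990). *Let $X_0=\Sigma$ and*

$$X_{t+1}=X_t\cup X_tX_t\cup\bigcup_{e\text{ idempotent}}\bigl(X_t\cap h^{-1}(e)\bigr)^+.$$

*Then $X_t=\Sigma^+$ for some $t$.*

## 3 Substitutable Classes of Languages

Subsections 3.1 and 3.2 define the two kinds of language to be compared. Subsection 3.3 reduces the comparison to a question about sets of integer vectors.

### 3.1 Substitutable Languages

A distributional learner infers that two tuples sharing one context share all contexts. An observer limits this inference to occurrences that look alike. The *address* of the displayed occurrence of $x$ in $\alpha x\beta$ is $\langle h(\alpha),h(x),h(\beta)\rangle$. The *profile* of $(\mathbf c,\mathbf x)$ lists the addresses of $x_1,\dots,x_q$ in $\mathbf c\odot\mathbf x$.

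**Definition 4.** For proper $q$-contexts $\mathbf c,\mathbf d$ and proper $q$-tuples $\mathbf x,\mathbf y$ with $1\le q\le j$, consider the implication

$$\mathbf c\odot\mathbf x,\ \mathbf c\odot\mathbf y,\ \mathbf d\odot\mathbf x\in L\ \Longrightarrow\ \mathbf d\odot\mathbf y\in L.\tag{5}$$

The language $L$ is

- *$j$-substitutable* if (5) always holds;
- *$(j,h)$-tuple-substitutable* if (5) holds whenever $h(x_i)=h(y_i)$ for all $i$; and
- *$(j,h)$-substitutable* if (5) holds whenever its four factorizations have the same profile.

Each condition implies the next. The first is Yoshinaka's (2011), and the second is Kuriyama's, in the ordered form of Kuriyama (2026c). The third is the one meant in (1).

Hao (2019) and Kuriyama (2026a) also impose (5) on improper tuples and contexts, and the latter allows permuted holes. Their conditions are therefore stronger. The necessary conditions proved below apply to them, but I do not claim the lower bounds for these variants.

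### 3.2 MIX-Like Languages

**Definition 6.** A language $L\subseteq\Sigma^*$ is *MIX-like* if $L=f^{-1}(\mathrm{MIX}_\ell)$ for some $\ell\ge2$ and some total rational function $f$.

Equivalently, there is a finite automaton with weights in $\mathbb Z^{\ell-1}$ that has exactly one accepting run on each string, and $L$ consists of the strings whose run has total weight zero. An output $u$ corresponds to the weight $(|u|_{a_i}-|u|_{a_\ell})_{i<\ell}$, and every weight arises in this way.

**Example 7.** Every regular language, including $\mathrm{MOD}_n$, is MIX-like: map its members to $\varepsilon$ and all other strings to $a_1$. So is $\{a^mb^nc^md^n\mid m,n\in\mathbb N\}$, using two weights to compare exponents and a third to penalize strings outside $a^*b^*c^*d^*$.

The following lemma adapts the calculation used for MIX by Hao (2019, Proposition 13) and extended by Kuriyama (2026a).

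**Lemma 8.** *If $L$ is MIX-like, then there is an observer $h$ such that $L$ is $(j,h)$-substitutable for every $j$.*

*Proof.* Take a weighted automaton as above, and let $W(w)$ be the weight of its accepting run on $w$. Let $h(x)$ be the set of pairs of states joined by a path reading $x$.

The accepting run on $\alpha x\beta$ enters and leaves $x$ at the unique pair in $h(x)$ whose first state is reachable on $\alpha$ and whose second state accepts $\beta$. This pair depends only on the address of $x$. Thus four factorizations with the same profile have the same states at their cuts, and their runs can be spliced there. By unambiguity, each piece is read along the same path in the two runs in which it occurs. Hence

$$W(\mathbf d\odot\mathbf y)=W(\mathbf d\odot\mathbf x)+W(\mathbf c\odot\mathbf y)-W(\mathbf c\odot\mathbf x),$$

which gives (5). ∎

### 3.3 Templates

Fix an observer $h$. Write $u\approx u'$ if $h(u)=h(u')$ and the two strings have the same contexts in every $(2,h)$-substitutable language. This equivalence is compatible with concatenation.

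**Definition 9.** A *template* is a function on $\mathbb N^m$, with $m\ge0$, of the form

$$P(n)=u_0v_1^{n_1+5}u_1\cdots v_m^{n_m+5}u_m,$$

where each $v_i$ is nonempty and has idempotent type. A *description* of $X\subseteq\Sigma^*$ is a finite family of templates $P_i$ and nonempty rational relations $R_i\subseteq\Sigma^*\times\mathbb N^{m_i}$ such that $X$ is the union of the domains of the $R_i$, and $w\approx P_i(n)$ whenever $(w,n)\in R_i$.

All values of a template have the same type. Concatenating templates with separate variables gives a template.

**Proposition 10.** *The set $\Sigma^*$ has a description.*

The proof uses two rearrangements, each obtained by cutting a single string in two ways around the same context. To my knowledge, this device goes back to Yoshinaka's (2011) examples of simple languages that are not 2-substitutable.

**Lemma 11.**

**a.** *Let $v\ne\varepsilon$ have idempotent type, and suppose that $h(\alpha v)=h(\alpha v\beta v)$ and $h(v\gamma)=h(v\beta v\gamma)$. Then for $s,t\ge5$,*

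$$\alpha v^{s+1}\beta v^t\gamma\approx\alpha v^s\beta v^{t+1}\gamma.$$

**b.** *Let $z=z_1z_2z_3z_4z_5$, where each $z_i$ is nonempty and has the same idempotent type $e$. If $h(u),h(u')\in\{1,e\}$, then $zuzu'z\approx zu'zuz$.*

*Proof.* In both parts the two sides have the same type. Let $L$ be $(2,h)$-substitutable.

For (a), call the two sides $w$ and $w'$. The hypotheses survive extending $\alpha$ on the left and $\gamma$ on the right, so it suffices to show that $w\in L$ if and only if $w'\in L$. Put $\mathbf x=\langle vv,v\rangle$, $\mathbf y=\langle v,vv\rangle$, and

$$
\begin{aligned}
\mathbf c&=\alpha v\,\square\,v\,\square\,v^{s-4}\beta v^t\gamma,\\
\mathbf c'&=\alpha v^s\beta v^{t-4}\,\square\,v\,\square\,v\gamma,\\
\mathbf d&=\alpha v\,\square\,v^{s-2}\beta v^{t-2}\,\square\,v\gamma.
\end{aligned}
$$

Then $\mathbf c\odot\mathbf x=\mathbf c\odot\mathbf y=\mathbf d\odot\mathbf x=w$ and $\mathbf c'\odot\mathbf x=\mathbf c'\odot\mathbf y=\mathbf d\odot\mathbf y=w'$. Every address is $\langle h(\alpha v),h(v),h(v\gamma)\rangle$, so (5) gives both directions.

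For (b), let $\alpha,\gamma$ be arbitrary. Put $U=z_4z_5uz_1z_2$, $U'=z_4z_5u'z_1z_2$, and

$$
\begin{aligned}
\mathbf x&=\langle z_2z_3U,\ z_4\rangle,&\mathbf c&=\alpha z_1\,\square\,z_3\,\square\,z_5u'z\gamma,\\
\mathbf y&=\langle z_2,\ Uz_3z_4\rangle,&\mathbf d&=\alpha z_1\,\square\,z_3U'z_3\,\square\,z_5\gamma.
\end{aligned}
$$

The three strings on the left of (5) equal $\alpha zuzu'z\gamma$, and the string on the right is $\alpha zu'zuz\gamma$. Every address is $\langle h(\alpha)e,e,eh(\gamma)\rangle$. This gives one direction, and exchanging $u$ with $u'$ gives the other. ∎

*Proof of Proposition 10.* Finite sets have descriptions. The sets with descriptions are closed under union, concatenation, and intersection with regular languages. By Theorem 3, it suffices to describe $X^*$ when $X$ has a description and all its strings have the same idempotent type $e$. This follows from two claims.

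*Claim A. Let $(P_i,R_i)_i$ describe such an $X$, and let $F$ be the set of strings $P_i(0)$. If $F^*$ has a description, then so does $X^*$.*

All values of the $P_i$ have type $e$. If $A$ and $C$ have type $e$, and $B$ has type $e$ or is empty, then

$$A\,P_i(n)\,B\,P_i(n')\,C\approx A\,P_i(n+n')\,B\,P_i(0)\,C.\tag{12}$$

To see this, display corresponding powers as $P_i(n)=Uv^sV$ and $P_i(n')=U'v^tV'$. Here $h(U)=h(U')$, $h(V)=h(V')$, and $h(UvV)=e$. With $\alpha=AU$, $\beta=VBU'$, and $\gamma=V'C$, we have

$$h(\alpha v\beta v)=e\,h(Uv)=h(\alpha v),\qquad h(v\beta v\gamma)=h(vV)\,e=h(v\gamma).$$

Lemma 11a therefore moves the exponents to the left one unit at a time.

Now let $w=w_0w_1\cdots w_{t+1}$ be a product of at least two members of $X$. Replace each of $w_1,\dots,w_t$ by a template value supplied by the description. Let $i_1,\dots,i_q$ be the distinct indices used, in order of first appearance. By (12),

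$$w\approx w_0\,P_{i_1}(N_1)\,f_1\cdots P_{i_q}(N_q)\,f_q\,w_{t+1},$$

where each $f_s\in F^*$, and $N_s$ is the sum of the vectors supplied by $R_{i_s}$. Replace $w_0$, $w_{t+1}$, and the $f_s$ using the descriptions of $X$ and $F^*$. Only finitely many choices of indices are possible, and each gives a template.

For each choice, a transducer computes the vector as follows. It guesses the boundaries of the factors and runs the appropriate $R_i$ on each. For an interior factor with index $i_s$, it adds the output to $N_s$. If that index has appeared before, it also feeds the fixed string $P_{i_s}(0)$ to the transducer for the current string of $F^*$. Adding a description of $\{\varepsilon\}\cup X$ proves the claim.

*Claim B. If $F$ is a finite set of strings of type $e$, then $F^*$ has a description.*

We may assume that $\varepsilon\notin F$. Since $F^*=(F^5)^*F^{\le4}$, it suffices to describe $\Delta^*$ for all $\Delta\subseteq F^5$. We use induction on $|\Delta|$, the empty set being trivial.

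Suppose that $\Delta^*$ has a description with templates $P_i$, and let $z\in F^5$. Then $z\Delta^*$ has a description with templates $zP_i$. Let $Y=\{y_1,\dots,y_r\}$ consist of the strings $zP_i(0)$. In a product of members of $Y$, Lemma 11b exchanges any two adjacent factors that are followed by a third. Every nonempty product is thus equivalent to $y_1^{t_1}\cdots y_r^{t_r}y$, where $y$ is its last factor and $t_i$ counts $y_i$ among the other factors.

Take one template for each choice of $y$ and each specification, for every $i$, of either a value $t_i<5$ or the condition $t_i\ge5$. A transducer can guess the factors, check the specification, and output $t_i-5$ in the latter case. So $Y^*$ has a description. By Claim A, so does $(z\Delta^*)^*$, and hence so does $(\Delta\cup\{z\})^*=\Delta^*(z\Delta^*)^*$. ∎

**Definition 13.** For a language $L$ and a template $P$, let $E_P=\{n\in\mathbb N^m\mid P(n)\in L\}$. A subset of $\mathbb N^m$ is *periodic* if it equals $(B+H)\cap\mathbb N^m$ for a finite set $B\subseteq\mathbb Z^m$ and a subgroup $H\le\mathbb Z^m$.

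**Lemma 14.** *Let $L$ be $(2,h)$-substitutable. If every $E_P$ is periodic, then $L$ is MIX-like. If every $E_P$ is a finite union of periodic sets, then $L$ is a finite union of MIX-like languages.*

*Proof.* Take a description $(P_i,R_i)_i$ of $\Sigma^*$. Encode $i$ by a symbol and $n$ by the numbers of occurrences of further symbols. By Subsection 2.2, an unambiguous transducer selects for each $w$ a pair $(i,n)$ with $(w,n)\in R_i$. Then $w\in L$ if and only if $n\in E_{P_i}$. Both assertions follow once we show that, for any periodic sets $E_i$, the strings whose selected pair satisfies $n\in E_i$ form a MIX-like language.

Consider $E=(B+H)\cap\mathbb N^m$, and let $G=\mathbb Z^m/H$. Choose a positive multiple $p$ of the order of the torsion subgroup of $G$, large enough that $pG$ contains no nonzero element of the image of $B-B$. Let $b\in E$ and $n\in\mathbb N^m$ be congruent modulo $p$. If $n\in E$, then $n-b\in H$ by the choice of $p$. Conversely, if $n-b$ is in the rational span of $H$, then $(n-b)/p$ has finite order in $G$, so $n-b\in H$ and $n\in E$. Within each residue class, $E$ is therefore defined by linear equations with integer coefficients. For a class that misses $E$, we use $0=1$.

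Modify the transducer to guess $i$ and the residue class of $n$ at the start and to verify them at the end. It still has exactly one accepting run on each string. Replace its outputs by their contributions to the chosen equations, and put the constant terms on the final states. After padding the systems to a common size, we have the required weighted automaton. ∎

## 4 Thresholds

Subsections 4.1 and 4.2 show what substitutability forces in dimensions $k$ and $2k$, respectively. Subsection 4.3 shows that both dimensions are optimal. Subsection 4.4 treats observers that inspect only tuples.

### 4.1 Equations

The learners of Yoshinaka (2011) and Kuriyama (2026a) assume that the dimension of substitutability matches that of the grammar. Above dimension one, all of their targets are covered by the following result.

**Proposition 15.** *For $k\ge2$, every $(k,h)$-substitutable $k$-MCFL is a finite union of MIX-like languages.*

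A grammar allows recursive parts of a derivation to be inserted. We will see that substitutability also allows them to be subtracted, even from a derivation that does not contain them. The difficulty is that each subtraction is valid only when certain other exponents have the right values.

**Lemma 16.** *Let $L$ be $(j,h)$-substitutable, and let $n,n+\delta\in E_P$ with $\delta\in\mathbb N^m$. Let $[s_1,t_1],\dots,[s_q,t_q]$ be intervals of $\{1,\dots,m\}$ with $q\le j$ and $t_l\le s_{l+1}$, whose endpoints include the support of $\delta$. If $r\in\mathbb N^m$ agrees with $n$ at every index strictly inside an interval, then $r\in E_P$ if and only if $r+\delta\in E_P$.*

*Proof.* Assume $\delta\ne0$. Repeatedly discard a one-point interval that is contained in another interval on the list. For each remaining $[s,t]$ with $s<t$, mark the substring of $P(r)$ from the last copy of $v_s$ in the $s$th power through the first copy of $v_t$ in the $t$th power. If $s=t$, mark the third copy of $v_s$.

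All exponents are at least five, so each marked substring is preceded by an unmarked $v_s$ and followed by an unmarked $v_t$. The marked substrings form a proper tuple $\mathbf x$ in a proper context $\mathbf c_r$. By the assumption on $r$, the tuple does not depend on $r$.

Form $\mathbf y$ by replacing, for each $i$ in the support of $\delta$, one marked copy of $v_i$ in the $i$th power by $v_i^{1+\delta_i}$. Then $\mathbf c_r\odot\mathbf x=P(r)$ and $\mathbf c_r\odot\mathbf y=P(r+\delta)$. Since positive powers of $v_i$ have the same type, the profile is the same for both tuples and all admissible $r$. Apply (5) to $\mathbf c_n$ and $\mathbf c_r$, with the tuples in either order. ∎

Now let $L$ be a $k$-MCFL and $P$ a template. We assume $m\ge1$, since every subset of $\mathbb N^0$ is periodic. The language

$$\{a_1^{n_1}b_1a_2^{n_2}b_2\cdots b_{m-1}a_m^{n_m}\mid n\in E_P\}$$

is a finite-state transduction of $L$. Fix a $k$-MCFG for it, and write $n(\tau)$ for the vector of a complete derivation tree $\tau$.

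A *pump* for a nonterminal $A$ is a derivation tree with root $A$ and one unexpanded leaf, also labelled $A$. Its *weight* counts the occurrences of each $a_i$ introduced by its rules. The weights of the pumps for $A$, including the trivial pump, form a monoid $Z_A\subseteq\mathbb N^m$. Inserting a pump immediately above the subtree at a node labelled $A$ adds its weight to $n(\tau)$. Let $H_\tau$ be the group generated by the $Z_A$ with $A$ occurring in $\tau$.

A position between symbols, or at an end of the string, lies in *block* $i$ if exactly $i-1$ of the $b$s precede it. The *intervals* of a node $\nu$ are the $[s_l,t_l]$ such that the $l$th component of its tuple begins in block $s_l$ and ends in block $t_l$. There are at most $k$ of them, and $t_l\le s_{l+1}$. Say that $\nu$ *covers* $i$ if $s_l<i<t_l$ for some $l$.

Part (b) of the next lemma is the familiar reason that $k$ components can synchronize only $2k$ blocks (Seki et al., 1991; Lehner and Lindorfer, 2021). Part (c) follows Parikh's (1966) argument.

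**Lemma 17.** *Let $\nu$ and $\nu'$ be nodes of a complete derivation tree, let $A$ be the label of $\nu'$, and let $\delta\in Z_A$.*

**a.** *If $\nu$ covers $i$ and $\nu'$ is not a proper descendant of $\nu$, then $\delta_i=0$.*

**b.** *The support of $\delta$ consists of endpoints of intervals of $\nu'$.*

**c.** *As $\tau$ ranges over complete derivation trees, only finitely many cosets $n(\tau)+H_\tau$ occur.*

*Proof.* Insert a pump of weight $\delta$ at $\nu'$. In (a), the subtree at $\nu$ is left intact. Its substring $b_{i-1}a_i^{n_i}b_i$ therefore survives, so $\delta_i=0$.

For (b), indices covered by $\nu'$ are handled by (a) with $\nu=\nu'$. A block outside all the intervals lies, together with its delimiters, in one piece of the context of $\nu'$. Here the ends of the string count as delimiters. The insertion leaves this context unchanged.

For (c), let $\tau$ be smallest among the trees with a given set of nonterminals and a given coset. Suppose the set has $N$ members, and mark one node for each. If a path had $N+2$ nodes with the same label, these would delimit $N+1$ disjoint pumps, one of which has no marked node. Removing it would preserve both the set of nonterminals and the coset. So the height of $\tau$ is bounded, and there are finitely many such trees. ∎

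*Proof of Proposition 15.* By Lemmas 14 and 17c, it suffices to show that $(n(\tau)+H_\tau)\cap\mathbb N^m\subseteq E_P$ for every $\tau$. Write a member of the left-hand side as

$$r=n(\tau)+\sum_A(\gamma_A-\delta_A),\qquad\gamma_A,\delta_A\in Z_A,$$

where $A$ ranges over the nonterminals of $\tau$. Insert pumps of weights $\gamma_A$ to obtain a tree with vector $n=r+\sum_A\delta_A$. In that tree, choose one node for each $A$. List the chosen nodes as $\nu_1,\dots,\nu_N$ in order of nondecreasing depth, and let $A_l$ be the label of $\nu_l$. Put

$$r^{(l)}=n-\delta_{A_1}-\dots-\delta_{A_l}.$$

Each $r^{(l)}$ is at least $r$, so it lies in $\mathbb N^m$.

None of $\nu_1,\dots,\nu_l$ is a proper descendant of $\nu_l$. By Lemma 17a, $r^{(l)}$ agrees with $n$ at every index covered by $\nu_l$. Also, $n$ and $n+\delta_{A_l}$ are in $E_P$. By Lemma 17b, we may apply Lemma 16 to the intervals of $\nu_l$. It shows that $r^{(l)}\in E_P$ if and only if $r^{(l-1)}\in E_P$. Since $r^{(0)}=n\in E_P$, we obtain $r=r^{(N)}\in E_P$. ∎

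Hao's third unnatural pattern is $\mathrm{COPY}_3(D_1)=\{(w\#)^3\mid w\in D_1\}$, where $D_1$ is the language of balanced brackets. No observer brings it into the classes of Proposition 15, and the same holds for nested agreement.

**Corollary 18.** *For $k\ge2$ and any $h$, neither $\mathrm{COPY}_3(D_1)$ nor the mirror language $\{w\#w^R\mid w\in\{a,b\}^*\}$ is a $(k,h)$-substitutable $k$-MCFL.*

*Proof.* In an unambiguous automaton without useless states, a prefix has at most one run to each state. The states reached and the weights of these runs determine its continuations. So in a MIX-like language, the prefixes of length at most $t$ have polynomially many sets of continuations. This property passes to finite unions. In both languages above, the prefixes $w\#$ have exponentially many. ∎

### 4.2 Collapse

Doubling the dimension removes the need for unions and makes all higher dimensions redundant.

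**Proposition 19.** *The following are equivalent for any $L\subseteq\Sigma^*$.*

**a.** *For some $k\ge1$ and some $h$, $L$ is a $(2k,h)$-substitutable $k$-MCFL.*

**b.** *For some $h$, $L$ is $(j,h)$-substitutable for every $j$.*

**c.** *$L$ is MIX-like.*

Condition (b) does not assume that $L$ has a grammar, or even that it is computable.

**Lemma 20.** *Under (a) or (b), $E_P$ is periodic for every template $P$ for the given observer. Under (a), its group $H$ can be chosen to be generated by vectors with support of size at most $2k$.*

*Proof.* Call $\delta\in\mathbb N^m$ a *period* if, for all $r\in\mathbb N^m$, we have $r\in E_P$ exactly when $r+\delta\in E_P$. Periods form a monoid. By Lemma 16 with one-point intervals, if $L$ is $(j,h)$-substitutable, then a nonnegative difference of two members of $E_P$ with support of size at most $j$ is a period.

It suffices to find a finite $B\subseteq E_P$ and a group $H$ generated by periods such that $E_P\subseteq B+H$. Indeed, any $r\in(B+H)\cap\mathbb N^m$ satisfies $r+\delta=b+\delta'$ for some $b\in B$ and periods $\delta,\delta'$, so $r\in E_P$.

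Under (a), let $A$ occur in a complete derivation tree. Each member of $Z_A$ is a nonnegative difference of members of $E_P$. By Lemma 17b its support has size at most $2k$, so it is a period. Let $H$ be generated by all these vectors, and let $B$ contain one vector $n(\tau)$ for each coset in Lemma 17c.

Under (b), let $B$ be the set of minimal elements of $E_P$, which is finite by Dickson's lemma. Every $n\in E_P$ lies above some $b\in B$, and $n-b$ is a period. Let $H$ be generated by all periods. ∎

*Proof of Proposition 19.* By Lemmas 20 and 14, each of (a) and (b) implies (c). By Lemma 8, (c) implies (b). A MIX-like language is a finite-state transduction of some $\mathrm{MIX}_\ell$, so it is a $k$-MCFL for some $k$. Thus (c) also implies (a). ∎

### 4.3 Lower Bounds

Both lower bounds use strings that record a vector of integers as differences between adjacent exponents.

**Definition 21.** For $N\ge1$, let

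$$F_N=a_1^*\#_1b_1^*\#_2a_2^*\#_3b_2^*\cdots\#_{2N-2}a_N^*\#_{2N-1}b_N^*.$$

Let $D(w)\in\mathbb Z^N$ have entries $|w|_{a_i}-|w|_{b_i}$. For $Z\subseteq\mathbb Z^N$, define

$$\mathrm{BAL}(Z)=\{w\in F_N\mid D(w)\in Z\}.$$

Just below dimension $k$, a language can impose an inequality.

**Proposition 22.** *Let $k\ge2$, $N=2k$, and $Z=\{(t,\dots,t)\mid t\ge0\}$. Then $\mathrm{BAL}(Z)$ is a $(k-1)$-substitutable $k$-MCFL that is not a finite union of MIX-like languages.*

Just below dimension $2k$, it can choose among arbitrarily many interleaved systems of equations.

**Proposition 23.** *Let $k\ge1$, $r\ge2$, and $N=2kr$. For $1\le l\le r$, let $g_l\in\{0,1\}^N$ indicate the indices congruent to $l$ modulo $r$, and let $Z=\bigcup_l\mathbb Zg_l$. Then $\mathrm{BAL}(Z)$ is a $(2k-1)$-substitutable $k$-MCFL that is not a union of fewer than $r$ MIX-like languages. In particular, it is not $(2k,h)$-substitutable for any $h$.*

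**Lemma 24.** *Let $\mathbf c,\mathbf d$ be proper $q$-contexts and $\mathbf x,\mathbf y$ proper $q$-tuples such that $w_0=\mathbf c\odot\mathbf x$, $w_1=\mathbf c\odot\mathbf y$, and $w_2=\mathbf d\odot\mathbf x$ are in $F_N$. Put $w_3=\mathbf d\odot\mathbf y$, $\delta=D(w_1)-D(w_0)$, and $\delta'=D(w_2)-D(w_0)$.*

**a.** *We have $w_3\in F_N$ and $D(w_3)=D(w_0)+\delta+\delta'$.*

**b.** *The supports of $\delta$ and $\delta'$ have at most $2q$ indices in common.*

**c.** *A strictly increasing sequence of indices drawn alternately from the two supports has length at most $2q+1$.*

*Proof.* Recognize $F_N$ with states $1,\dots,2N$, where $a_i$ loops at $2i-1$, $b_i$ loops at $2i$, and $\#_s$ leads from $s$ to $s+1$. Each symbol labels one transition, so a nonempty substring determines the states at its ends.

Every cut of $w_0$ borders a nonempty component of $\mathbf x$, so $w_0$ and $w_2$ have the same states at their cuts. Every cut also borders a nonempty piece of $\mathbf c$ or an end of the string, so the same holds for $w_0$ and $w_1$. Splicing runs gives $w_3\in F_N$, and counting letters completes (a).

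Say that a piece *visits* $i$ if its path, including its ends, contains state $2i-1$ or $2i$. This depends only on the states at its ends. If $\delta_i\ne0$, then $\mathbf x$ or $\mathbf y$ contains $a_i$ or $b_i$, so a component of $\mathbf x$ visits $i$. Likewise, if $\delta'_i\ne0$, then a piece of $\mathbf c$ visits $i$.

States never decrease along a run. If both kinds of piece visit $i$, then a cut between them has state $2i-1$ or $2i$. There are $2q$ cuts, which proves (b). A sequence as in (c) gives a sequence of pieces of $w_0$ of alternating kinds, each strictly to the right of the one before. There are $2q+1$ pieces, which proves (c). ∎

One observation serves both propositions. Suppose $\mathrm{BAL}(Z)$ is a union of $t$ MIX-like languages. The product $h$ of their observers from Lemma 8 makes each of them substitutable in every dimension. Choose $p>0$ such that all $a_i^p$ and $b_i^p$ have idempotent type, and let

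$$P(n)=(a_1^p)^{n_1+5}\#_1(b_1^p)^{n_2+5}\cdots(a_N^p)^{n_{2N-1}+5}\#_{2N-1}(b_N^p)^{n_{2N}+5}.$$

The $i$th entry of $D(P(n))$ is $p(n_{2i-1}-n_{2i})$. By Lemma 20, the set $E_P$ for $\mathrm{BAL}(Z)$ is a union of $t$ periodic sets.

*Proof of Proposition 22.* The language is obtained from Example 2 by replacing $o_i$ with $a_i$ and substituting context-free languages for the $e_i$. These supply the markers and the balanced parts $a_i^s\#_{2i-1}b_i^s$. So it is a $k$-MCFL.

Suppose $w_0,w_1,w_2\in\mathrm{BAL}(Z)$ in Lemma 24, with $q\le k-1$. Both $\delta$ and $\delta'$ are multiples of $(1,\dots,1)$, so by (b) one of them is zero. Then $D(w_3)$ equals $D(w_1)$ or $D(w_2)$, and $w_3\in\mathrm{BAL}(Z)$.

Now suppose that the language is a finite union of MIX-like languages, and take $P$ as above. The vector $(s,t,s,t,\dots,s,t)$ lies in $E_P$ exactly when $s\ge t$. The inverse image of a coset under a group homomorphism is empty or a coset. Hence $\{(s,t)\in\mathbb N^2\mid s\ge t\}$ is a finite union of sets $C\cap\mathbb N^2$, where each $C$ is a coset of a subgroup of $\mathbb Z^2$. Finitely many lines cannot cover this set, so one of the subgroups has rank two. Its coset contains a point of $\mathbb N^2$ with $s<t$, a contradiction. ∎

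*Proof of Proposition 23.* Each $g_l$ has $2k$ nonzero entries. Both $\mathrm{BAL}(\mathbb Ng_l)$ and $\mathrm{BAL}(-\mathbb Ng_l)$ are obtained from Example 2 by context-free substitution, with the $o_i$ supplying the surplus $a$s or $b$s. The union of these $2r$ languages is a $k$-MCFL.

Suppose $w_0,w_1,w_2\in\mathrm{BAL}(Z)$ in Lemma 24, with $q\le2k-1$. As before, we may assume that $\delta$ and $\delta'$ are nonzero. Both are combinations of the $g_l$. If $\delta$ involved $g_l$ and $\delta'$ involved $g_{l'}$ with $l\ne l'$, then the $4k$ indices in these two residue classes would alternate, contradicting (c). So both are multiples of the same $g_l$. Since $D(w_0)$ and $D(w_0)+\delta$ are in $Z$, we must have $D(w_0)\in\mathbb Zg_l$. Then $D(w_3)\in\mathbb Zg_l$, as required.

Now suppose that fewer than $r$ MIX-like languages suffice, and take $P$ as above. Let $\hat g_l\in\mathbb N^{2N}$ have $g_l$ in its odd coordinates and zeros elsewhere. All nonnegative multiples of each $\hat g_l$ lie in $E_P$. So one of the periodic sets, say $(B+H)\cap\mathbb N^{2N}$, contains infinitely many multiples of both $\hat g_l$ and $\hat g_{l'}$ for some $l\ne l'$. Two multiples of $\hat g_l$ lie in the same coset, so $s\hat g_l\in H$ for some $s>0$. The set then contains $s\hat g_l+t\hat g_{l'}$ for some $t>0$. This vector is not in $E_P$, a contradiction. The last assertion follows from Proposition 19. ∎

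### 4.4 Observing Tuples Only

Tuple-substitutability demands that a substitution found in one part of a language remain valid in every other part. Whether low dimensions control high ones now depends on whether the grammar is context-free.

**Proposition 25.**

**a.** *If $L$ is context-free and $(2,h)$-tuple-substitutable, then for each $j$ there is an observer $g$ such that $L$ is $(j,g)$-tuple-substitutable.*

**b.** *For each $j\ge1$, some 2-MCFL is $(j,h)$-tuple-substitutable for an observer $h$, but is not $(j+1,g)$-tuple-substitutable for any observer $g$.*

By Proposition 23 with $k=1$, the number 2 in (a) cannot be lowered.

*Proof.* For (a), fix a description $(P_i,R_i)_i$ of $\Sigma^*$ for $h$. Consider the finitely many templates $Q$ obtained by concatenating at most $2j+1$ of the $P_i$. By Lemma 20, $E_Q$ is periodic, with a group $H_Q$ generated by vectors with at most two nonzero entries.

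For a set $J$ of coordinates, let $V_{Q,J}$ consist of the vectors supported in $J$ in the rational span of $H_Q$. Eliminating a shared coordinate from two vectors with at most two nonzero entries gives another such vector. By Gaussian elimination, $V_{Q,J}$ is therefore spanned by a finite set $S_{Q,J}\subseteq H_Q$ of such vectors. Choose positive integers $p$ and $T$ so that, for all $Q$ and $J$:

- members of $E_Q$ that are congruent modulo $p$ differ by an element of $H_Q$, as in the proof of Lemma 14;
- each vector in $V_{Q,J}$ with entries in $p\mathbb Z$ is an integer combination of $S_{Q,J}$, which is possible because $S_{Q,J}$ generates a subgroup of finite index in the integer points of $V_{Q,J}$; and
- $T>\sum_{\eta\in S_{Q,J}}\|\eta\|_\infty$.

Call two vectors *similar* if they are congruent modulo $p$ and both are at least $T$ wherever they differ. There are finitely many similarity classes $C$, and each language $\{w\mid(w,n)\in R_i\text{ for some }n\in C\}$ is regular. Let $g$ recognize all these languages.

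Assume the left-hand side of (5), with $g(x_l)=g(y_l)$ for all $l$. Then $x_l$ and $y_l$ are equivalent under $\approx$ to values of the same template at similar vectors. Replace the pieces of $\mathbf c$ and $\mathbf d$ by template values as well. We obtain templates $Q,Q'$ and vectors $n,n+\delta\in E_Q$ and $n'\in E_{Q'}$, and must show that $n'+\delta\in E_{Q'}$. Here the support $J$ of $\delta$ lies among the coordinates contributed by the tuples, which we identify in $Q$ and $Q'$. All four vectors are at least $T$ on $J$. By the choice of $p$, we can write $\delta=\sum_\eta z_\eta\eta$ with $\eta\in S_{Q,J}$ and $z_\eta\in\mathbb Z$.

For each nonzero $\eta$, the vector $n+\eta$ is nonnegative, so it lies in $E_Q$. Form one tuple from the strings $v_i^{1+\max(-\eta_i,0)}$ and another from the strings $v_i^{1+\max(\eta_i,0)}$, where $i$ runs over the support of $\eta$. They have at most two components and equal $h$-types, and they share a proper context in $Q(n)$ and $Q(n+\eta)$. By tuple-substitutability, $r\in E_{Q'}$ if and only if $r+\eta\in E_{Q'}$ whenever both vectors are nonnegative.

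As $t$ runs from 0 to 1, move from $n'$ to $n'+\delta$ by steps $\pm\eta$, keeping the coefficient of each $\eta$ within 1 of $tz_\eta$. Each vector visited differs from $n'+t\delta$ only on $J$, and there by less than $T$. It is therefore nonnegative, and so $n'+\delta\in E_{Q'}$.

For (b), put $N=j+1$ and $L=L_1\cup L_2$, where

$$
\begin{aligned}
L_1&=\{a_1^{n_1}b_1^{n_1+n_2}a_2^{n_2}\cdots b_{N-1}^{n_{N-1}+n_N}a_N^{n_N}\mid\text{all }n_i\ge1\},\\
L_2&=\{a_1^{n_1}e_1^{n_1}a_2^{n_2}e_2^{n_2}\cdots a_N^{n_N}e_N^{n_N}\mid\text{all }n_i\ge1\}.
\end{aligned}
$$

Each is a concatenation of languages that equate two or three exponents, so $L$ is a 2-MCFL. Each $L_s$ is defined by linear equations on letter counts within the regular language $K_s$ obtained by allowing arbitrary positive exponents. Let $h$ recognize $K_1$ and $K_2$ and record the set of letters in a string.

Name the four strings of (5) $w_0,\dots,w_3$, in order. Suppose the first three are in $L$, and the tuples have at most $j$ components and equal types. Then $w_0,w_1$ lie in the same $K_s$, and $w_2,w_3$ lie in the same $K_{s'}$. If $s=s'$, the equations hold for $w_3$ by linearity.

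Otherwise each $x_l$ occurs in strings of both $K_1$ and $K_2$, so it is a power of a single $a_i$, and $y_l$ is a power of the same letter. Thus $w_0$ and $w_1$ agree in all their $b$- and $e$-counts and in at least one $a$-count. In either $L_s$, these determine all counts. So $w_2$ and $w_3$ also have the same counts, and $w_3\in L$.

Finally, given any $g$, choose $p>0$ with every $g(a_i^p)$ idempotent. Let $x_i=a_i^{2p}$, and let $y_i$ be $a_i^p$ for odd $i$ and $a_i^{3p}$ for even $i$. These $N$-tuples have equal types and share the context $\square b_1^{4p}\square\cdots\square b_{N-1}^{4p}\square$. The context $\square e_1^{2p}\square\cdots\square e_N^{2p}$ accepts $\mathbf x$ but not $\mathbf y$. ∎

## 5 Conclusion

Hao's examples $\mathrm{MOD}_n$ and MIX are representative of substitutable MCFLs above dimension one. When the dimension of substitutability matches that of the grammar, every such language is a finite union of finite-state preimages of MIX over some number of letters. At twice the dimension of the grammar, one preimage suffices. Both thresholds are exact.

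This sharpens the overgeneration problem. One might have hoped that a well-chosen observer would let these classes capture nested agreement along with their counting patterns. Corollary 18 shows that no finite observer does so, while MIX and $\mathrm{MOD}_n$ remain substitutable under all of them.

The results leave room for other accounts based on learnability. Proposition 15 does not extend to the one-dimensional class of Clark and Eyraud (2007), which contains the mirror language, and it says nothing about the classes learned with queries. It is also only a necessary condition. I have not determined which finite unions of MIX-like languages are $(k,h)$-substitutable $k$-MCFLs.
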